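# Hidden oscillations and the exact threshold for global stability of dynamic divisive normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent circuit that computes by relaxing to a fixed point is reliable only if it reaches that point from any initial state. ORGaNICs are cortical circuit models whose fixed point, for identity recurrent weights, is divisive normalization (DN) with a power-law exponent $p$. For the standard exponent $p=2$, Rawat, Heeger and Martiniani proved that this fixed point is unique and locally stable for all parameters and inputs. In this work, we ask for which exponents the same unconditional guarantee holds globally, and we prove that it does if and only if $p\le 1$. For $p\le1$ we give an explicit global energy function. For every $p>1$, including $p=2$, we construct circuits in which a stable limit cycle coexists with the stable fixed point. Such circuits exist in every sufficiently large dimension, for any prescribed time constants and any constant input with nonzero entries, and for an open set of normalization weights and semisaturation constants. On the cycle, a mean firing rate can exceed its normalized value by any prescribed factor. Finally, for all exponents, we prove that responses are bounded, and that convergence is global for inputs below semisaturation and for a single shared pool.

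## 1 Introduction

In divisive normalization (DN), the input to a neuron is raised to a power $p$ and divided by a constant plus a weighted sum of such powers [1]. Oscillatory recurrent gated neural integrator circuits (ORGaNICs) obtain DN as the steady state of a network in which inhibitory neurons control recurrent amplification [2, 3]. Rawat, Heeger and Martiniani [4] derived these circuits for a general exponent and analyzed the case $p=2$. With identity recurrent weights, they showed that no choice of normalization weights, time constants or input destabilizes the fixed point.

That theorem and its energy function come from linearization, so they describe small perturbations. After a large change of stimulus, however, the circuit starts far from its new fixed point. Since this point is unique and cannot undergo a local bifurcation, one might expect it to attract every trajectory.

Here, we show that this expectation is correct exactly when $p\le 1$. In Section 4 we construct a nonlinear energy whose decay follows from the convexity of one scalar function. That function is convex everywhere if and only if $p\le1$. In Section 5 we show that, for every $p>1$, some circuits have a second attractor. They consist of a weakly damped oscillator that sends pulses down a long chain of neurons. The chain changes the shape of each pulse while leaving the intervals between pulses almost unchanged. When $p>1$, feeding the reshaped pulse back supplies energy to the oscillator.

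## 2 Related Work

**Stability of ORGaNICs:** The closest result is the local theorem of [4], which remains valid for our circuits. Later work has mainly varied the recurrent matrix. Morone et al. [5] found that normalization stabilizes recurrent networks beyond the stability limit of linear models. McClain et al. [6] showed that one shared gain unit holds a symmetric network near that limit. Gu et al. [7] studied slow manifolds in trained normalization networks, including ORGaNICs. We know of no earlier global convergence theorem for arbitrary normalization weights, and of no earlier example of a second attractor with identity recurrence.

**Tools from nonlinear dynamics:** Our energy uses the Volterra function $x-1-\log x$. Weighted sums of this function are standard for multigroup epidemic models; see Guo, Li and Shuai [8]. The reduction of a single neuron pair to a Toda oscillator parallels the treatment of laser equations by Oppo and Politi [9]. The continuum limit of our chain is a zero-sum replicator equation, whose logarithmic conservation law is classical [10]. We close the loop with Fenichel's theorem [11] and the Poincaré–Melnikov method [12]. In the terminology of [13], the resulting cycle is a hidden attractor. The main new ingredient is the pulse reshaping result, Theorem 5.3.

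## 3 Model description

We use the general model of [4, Appendix A] with identity recurrent weights and inhibitory firing rates $\lfloor a_i\rfloor^{1/p}$, where $\lfloor a\rfloor=\max(a,0)$ and $p>0$. For $n$ pairs of principal ($y_i$) and inhibitory ($a_i$) neurons,

$$
\begin{aligned}
\tau_{y,i}\,\dot y_i&=-\lfloor a_i\rfloor^{1/p}y_i+\zeta_i,\\
\tau_{a,i}\,\dot a_i&=-a_i+\beta_i+\sum_j W_{ij}\,|y_j|^p\lfloor a_j\rfloor .
\end{aligned}\tag{1}
$$

Here $\zeta_i=b_iz_i$ is the constant gated input drive, and $\beta_i=(b_{0,i}\sigma_i)^p$. The gains $b_i,b_{0,i}$, the semisaturation constants $\sigma_i$ and the time constants are positive. The normalization weights $W_{ij}$ are nonnegative. For $p=2$, Eq. (1) is exactly the system studied in [4, Section 4].

The unique fixed point is

$$
a_i^*=\beta_i+\sum_jW_{ij}|\zeta_j|^p,\qquad y_i^*=\zeta_i/(a_i^*)^{1/p},\tag{2}
$$

and the firing rates $|y_i^*|^p$ are the normalized responses.

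Suppose that all $\zeta_i\ne0$, and choose $\lambda_i>0$ and $\omega>0$. We measure $a_i$ in units of $\lambda_i^p$, $y_i$ in units of $\zeta_i/\lambda_i$, and time in units of $1/\omega$. On the positive orthant, Eq. (1) becomes

$$
\dot y_i=\alpha_i(1-u_i),\qquad \varepsilon_i\dot a_i=-a_i+s_i+\sum_jP_{ij}u_j^p,\qquad u_i=m_iy_i,\quad m_i=a_i^{1/p},\tag{3}
$$

where

$$
\alpha_i=\frac{\lambda_i}{\omega\tau_{y,i}},\qquad \varepsilon_i=\omega\tau_{a,i},\qquad s_i=\frac{\beta_i}{\lambda_i^p},\qquad P_{ij}=\frac{W_{ij}|\zeta_j|^p}{\lambda_i^p}.\tag{4}
$$

The variable $u_i$ is the ratio of the circuit's reconstruction of its input to the true input. It equals 1 at the fixed point.

Eq. (4) can also be read backwards. For prescribed time constants, gains and input, any $\omega,\alpha_i,s_i>0$ and $P_{ij}\ge0$ are realized by a suitable choice of $\mathbf W$ and $\boldsymbol\sigma$.

## 4 Global stability analysis

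**Theorem 4.1.** *For every $p>0$, every solution of Eq. (1) exists and is bounded for $t\ge0$. The fixed point is globally asymptotically stable in each of the following cases:*

*(a) $p\le1$;*

*(b) the input is below semisaturation, i.e., $\sum_jW_{ij}|\zeta_j|^p<\beta_i$ for all $i$;*

*(c) the pool is shared, i.e., $W_{ij}$, $\beta_i$ and $\tau_{a,i}$ do not depend on $i$.*

*For $p>1$, the fixed point is locally asymptotically stable whenever all $\zeta_i\neq0$. For $p>1$ and any input, a solution that does not converge to the fixed point satisfies*

$$
\limsup_{t\to\infty}\frac{\lfloor a_i\rfloor^{1/p}y_i}{\zeta_i}>\frac p{p-1}\quad\text{for some $i$ with $\zeta_i\ne0$.}
$$

We call a solution *complete* if it is defined and bounded on all of $\mathbb R$. The following lemma, proved in Appendix A, reduces the theorem to the study of complete solutions.

**Lemma 4.2.** *Every solution of Eq. (1) exists and is bounded for $t\geq 0$. If the fixed point is the only complete solution, it is globally asymptotically stable. Every complete solution has $a_i\ge\beta_i$. It has $y_i\equiv0$ if $\zeta_i=0$, and otherwise*

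$$
(\sup_t a_i)^{-1/p}\le y_i/\zeta_i\le(\inf_t a_i)^{-1/p}.
$$

*Proof of Theorem 4.1.* Consider a complete solution. Pairs with $\zeta_i=0$ send no output, and they are at the fixed point if the other pairs are, so we discard them. We use Eq. (3) with $\lambda_i^p=a_i^*$. The fixed point is then $y_i=a_i=1$, and $s_i+\sum_jP_{ij}=1$. By Lemma 4.2, the solution stays in a compact subset of the positive orthant.

Let $h(x)=x-1-\log x$ and $\Phi(a)=h(a^{1/p})$. Then

$$
\Phi''(a)=\frac{1-(1-1/p)\,a^{1/p}}{p\,a^2}.
$$

Thus $\Phi$ is convex everywhere if $p\le1$, and on $a^{1/p}\le p/(p-1)$ if $p>1$.

The row sums of $\mathbf P$ are less than 1, so $\boldsymbol\pi^\top=\mathbf 1^\top(\mathbf I-\mathbf P)^{-1}$ has positive entries. We define the energy

$$
V=\sum_i\pi_i\left[\frac{h(y_i)}{\alpha_i}+\varepsilon_i\,h(m_i)\right].\tag{5}
$$

The first term obeys the identity

$$
\frac{d}{dt}\frac{h(y_i)}{\alpha_i}=\Big(1-\frac1{y_i}\Big)(1-u_i)=h(m_i)-h(u_i)-h(1/y_i).
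$$

For the second, put $S_i=s_i+\sum_jP_{ij}u_j^p$, a convex combination of $1$ and the $u_j^p$. If all $a_j$ and $u_j^p$ lie in the convex range of $\Phi$, then

$$
\varepsilon_i\frac{d}{dt}h(m_i)=\Phi'(a_i)(S_i-a_i)\le\Phi(S_i)-\Phi(a_i)\le\sum_jP_{ij}h(u_j)-h(m_i).
$$

Summing with the weights $\pi_i$ gives

$$
\dot V\le-\sum_ih(u_i)-\sum_i\pi_i\,h(1/y_i).\tag{6}
$$

(a) For $p\le1$, Eq. (6) holds everywhere. Since $V$ is bounded along the solution, the right side tends to zero along some sequence $t\to-\infty$. Along that sequence $V\to0$. As $V$ is nonnegative and nonincreasing, $V\equiv0$.

(b) The hypothesis says that $s_i>1/2$. Let $R=\max_i(\sup_t a_i/\inf_t a_i)$. Lemma 4.2 gives $1/R\le u_j^p\le R$, and hence

$$
s_i+(1-s_i)/R\le a_i\le s_i+(1-s_i)R .
$$

For the maximizing $i$, this implies $(2s_i-1)(R-1)\le0$. So $R=1$, and the solution is constant.

(c) The differences $a_i-a_j$ satisfy a stable homogeneous linear equation, so they vanish on a complete solution. Dropping the index $i$, we compute

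$$
\frac{d}{dt}\Big[p\varepsilon\, h(m)+\sum_j\frac{P_j\,h(y_j^p)}{p\,\alpha_j}\Big]=s(m-1)(m^{-p}-1)+\sum_jP_j(y_j^p-1)(y_j^{-1}-1).
$$

Every term on the right is nonpositive. The argument of (a) gives $m\equiv1$, and Lemma 4.2 then gives $y_j\equiv1$.

Now let $p>1$. Eq. (6) holds near the fixed point, which proves local stability. Suppose that a solution has $\limsup u_i\le p/(p-1)$ for all $i$ with $\zeta_i\ne0$. Every limit of its time translates, as the shift tends to $+\infty$, is a complete solution with $u_i\le p/(p-1)$. By Eq. (3), such a solution also has $m_i\le p/(p-1)$. The argument of (a) therefore applies, and the original solution converges. ∎

For $p=2$, a circuit that fails to converge must thus repeatedly overestimate some input by more than a factor of two. This directs the search toward large oscillations.

## 5 Stable oscillations for expansive nonlinearities

**Theorem 5.1.** *Let $p>1$ and $K>1$. There is an $n_0(p,K)$ with the following property. Fix any $n\ge n_0$, any time constants and gains, and any input with nonzero entries. Then, for a nonempty open set of entrywise positive $(\mathbf W,\boldsymbol\sigma)$, Eq. (1) has a nonconstant periodic orbit that is orbitally exponentially stable. On this orbit, the time average of $|y_i|^p$ exceeds $K|y_i^*|^p$ for some $i$.*

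Together, Theorems 4.1 and 5.1 show that global stability holds for all dimensions, parameters and inputs if and only if $p\le1$.

We construct the circuit in the form of Eq. (3). Throughout, $\langle\cdot\rangle$ denotes the mean over a period.

### 5.1 The pulse

For $A>1$, let $\psi$ solve the Toda equation

$$
\psi''=1-e^\psi,\qquad \psi(0)=\log A,\qquad \psi'(0)=0 .
$$

This solution is even and periodic. Let $T$ be its period, and put $\kappa=T^2$ and $w(t)=e^{\psi(Tt)}$. Then $w$ has period 1, and

$$
(\log w)''=\kappa(1-w),\qquad\langle w\rangle=1.\tag{7}
$$

For large $A$, the function $w$ is a train of narrow pulses. Let $q$ be the 1-periodic function that equals $t(1-t)$ on $[0,1]$. We prove the following in Appendix B.

**Lemma 5.2.** *As $A\to\infty$, $\kappa\to\infty$. There are absolute constants $c,C>0$ such that, for all large $A$ and all $t$,*

$$
c\,\kappa e^{-\kappa q(t)/2}\le w(t)\le C\,\kappa e^{-\kappa q(t)/2}.
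$$

### 5.2 A chain that reshapes the pulse

Let $m$ be positive, continuous and 1-periodic. The equation $\dot y=\alpha(1-my)$ has the unique periodic solution

$$
y(t)=\frac{\alpha}{1-e^{-\alpha\langle m\rangle}}\int_0^1\exp\Big(-\alpha\int_{t-r}^tm\Big)\,dr .
$$

We write $H_\alpha m=my$ for the output of this stage. The output has mean 1, and it tends to $m/\langle m\rangle$ as $\alpha\to0$. If $\langle m\rangle=1$, expanding the formula gives, uniformly in $m$ and $t$,

$$
H_\alpha m=m\big(1+\alpha\,\mathcal Sm+O(\alpha^2)\big),\qquad \mathcal Sf(t)=\int_0^1\big(r-\tfrac12\big)f(t-r)\,dr.\tag{8}
$$

The periodic kernel of $\mathcal S$ is odd, and

$$
(\mathcal Sf)'=\langle f\rangle-f,\qquad\langle\mathcal Sf\rangle=\langle f\,\mathcal Sf\rangle=0,\qquad\|\mathcal Sf\|_\infty\le\tfrac12\langle|f|\rangle.\tag{9}
$$

A long chain of stages is therefore described by

$$
\partial_xU=U\,\mathcal SU,\tag{10}
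$$

where $x$ is the position along the chain.

The right side of Eq. (10) is Lipschitz on bounded sets in the supremum norm. By Eq. (9), it defines a global flow $\Psi_x$ on positive continuous periodic functions of mean 1, and this flow conserves $\langle\log U\rangle$. Eq. (8) says that $H_\alpha$ is a consistent one-step method for this flow. The discrete Grönwall inequality then gives, for functions of mean 1,

$$
H_\alpha^{\,j}m_\alpha\to\Psi_xm\quad\text{uniformly, if }\alpha\to0,\ \ j\alpha\to x,\ \ \|m_\alpha-m\|_\infty\to0.\tag{11}
$$

The functions $(\log w)'/\kappa$ and $\mathcal Sw$ have mean zero and the same derivative, so they are equal. Hence the pulse travels along the chain without distortion:

$$
\Psi_xw=w(\cdot+x/\kappa).
$$

We now pool the pulse with a faint copy of itself, offset by a quarter of a period. With $\eta=e^{-3\kappa/32}$, define

$$
\begin{gathered}
\bar m(t)=\big(w(t-\tfrac14)^p+\eta^pw(t)^p\big)^{1/p},\\
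U_x(t)=w(t-\tfrac14+x/\kappa),\qquad \widetilde U_x=\Psi_x\big(\bar m/\langle \bar m\rangle\big).
\end{gathered}
$$

The following theorem is proved in Appendix C.

**Theorem 5.3.** *Let $p>1$. For all sufficiently large $A$, there is an $x_*\in(0,\kappa/4]$ such that*

$$
\big\langle (U_{x_*}-1)\,(\widetilde U_{x_*}/U_{x_*})^p\big\rangle>0 .
$$

The idea is as follows. The faint copy has almost no effect until the main pulse reaches it, and at that point the pulse changes shape. The ratio $\rho=\widetilde U/U$ then varies across the pulse, so strict convexity of $\rho^p$ keeps $\langle U\rho^p\rangle$ a fixed amount above 1. Away from the pulse, $\rho$ is nearly constant, and conservation of $\langle\log U\rangle$ forces $\langle\rho^p\rangle\to1$.

**Corollary 5.4.** *For $A$ as in Theorem 5.3, there are integers $0\le k<l<N$ and a number $s>0$ such that the chain*

$$
a_j=s+u_{j-1}^p+\delta_{j,l+1}\,\eta^pu_k^p,\qquad \dot y_j=\frac\kappa N(1-u_j),\qquad u_j=a_j^{1/p}y_j\qquad(1\le j\le N),\tag{12}
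$$

*driven by $u_0=w$, has a periodic response with $\langle(w-1)(u_N/w)^p\rangle>0$.*

*Proof.* First take $s=0$, and let $N\to\infty$ through multiples of 4. Put $d_*=\frac14-x_*/\kappa$. Let $k$ be the integer part of $Nd_*$, and let $l=k+3N/4$. Then $l<N$ because $x_*>0$.

By Eq. (11), $u_k\to w(\cdot+d_*)$ and $u_l\to w(\cdot+d_*-\frac14)$. Hence $u_{l+1}\to\bar m(\cdot+d_*)/\langle\bar m\rangle$. The remaining length $(N-l-1)\kappa/N$ tends to $x_*$, so $u_N\to\widetilde U_{x_*}(\cdot+d_*)$.

Since $U_{x_*}(\cdot+d_*)=w$, Theorem 5.3 gives the inequality for large $N$. By continuity, it persists for small $s>0$. ∎

### 5.3 Closing the loop

*Proof of Theorem 5.1.* Fix $A_0$ so large that Corollary 5.4 applies. By Lemma 5.2, we may also require that $w^p\le1/(8K)$ on half of the period for every $A\ge A_0$. Let $\kappa_0$ be the value of $\kappa$ at $A_0$, and fix the corresponding chain.

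Pairs $1,\dots,N$ receive the parameters $\alpha_j,s_j,P_{ji}$ of Eq. (12). We add a pair $0$ with

$$
\varepsilon_0=\varepsilon,\qquad\alpha_0=\varepsilon\kappa_0,\qquad s_0=p\varepsilon^2\gamma,\qquad P_{00}=1,\qquad P_{0N}=p\varepsilon^2\mu .
$$

The constants $\mu,\gamma>0$ are chosen below, and $\varepsilon$ is chosen last. By Eq. (4), every $\varepsilon_j$ is a fixed positive multiple of $\varepsilon$. The circuit is a directed ring with one self-connection and one shortcut.

In the variables $a_0=e^{p\phi}$ and $y_0=1+\varepsilon\nu$, pair 0 obeys exactly

$$
\dot\phi=\frac{(1+\varepsilon\nu)^p-1}{p\varepsilon}+\varepsilon e^{-p\phi}(\mu u_N^p+\gamma),\qquad \dot\nu=\kappa_0\big(1-e^\phi(1+\varepsilon\nu)\big).\tag{13}
$$

These equations extend smoothly to $\varepsilon=0$, where they become $\ddot\phi=\kappa_0(1-e^\phi)$. We label the orbits of this limit by $A=\max e^\phi$ and write $w_A=e^\phi$. Each $w_A$ is the pulse of Section 5.1 with time rescaled, and $w_{A_0}$ has period 1.

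The energy $E=\nu^2/(2\kappa_0)+h(e^\phi)$ satisfies

$$
\dot E=\varepsilon\Big[(e^\phi-1)e^{-p\phi}(\mu u_N^p+\gamma)-\nu^2e^\phi+\tfrac{p-1}2\nu^2(e^\phi-1)\Big]+O(\varepsilon^2).\tag{14}
$$

We average the bracket along orbit $A$, taking $u_N$ to be the periodic response of the fixed chain to $w_A$. The last term is a multiple of $\nu^2\dot\nu$ and has mean zero. The average is therefore

$$
M(A)=\mu\,G(A)-\gamma\,L(A)-Q(A),
$$

where

$$
G=\big\langle(w_A-1)(u_N/w_A)^p\big\rangle,\qquad L=\big\langle(1-w_A)w_A^{-p}\big\rangle,\qquad Q=\langle\nu^2w_A\rangle\geq 0 .
$$

These functions are smooth in $A$ and have three properties.

- $G(A_0)>0$, by Corollary 5.4.
- $G$ is bounded above. Indeed, the periodic response has $y_j^p\le1/s$. Induction along the chain gives $u_N^p\le C(1+w_A^p)$, with $C$ independent of $A$. Keeping only the times at which $w_A>1$, we get $G\le2C$.
- $L=\langle(1-w_A)(w_A^{-p}-1)\rangle>0$, and $L\to\infty$ as $A\to\infty$ by Lemma 5.2.

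Choose $\mu$ so that $\Gamma=(\mu G-Q)/L$ is positive at $A_0$. We have $\limsup_{A\to\infty}\Gamma\le0$. By Sard's theorem, we can choose a regular value $\gamma\in(0,\Gamma(A_0))$ of $\Gamma$. Let $A_*$ be the first point after $A_0$ at which $\Gamma=\gamma$. Since $M=L\,(\Gamma-\gamma)$,

$$
M(A_*)=0,\qquad M'(A_*)<0.\tag{15}
$$

Next we add a readout pair, with $s_{N+1}=1/(8K)$ and the single incoming weight $P_{N+1,0}=1$. At $\varepsilon=0$, its periodic response $y_{N+1}^p$ to $w_{A_*}$ tends uniformly to $1/(s_{N+1}+w_{A_*}^p)$ as $\alpha_{N+1}\to\infty$. This limit has mean at least $2K$, so we can fix $\alpha_{N+1}$ with $\langle y_{N+1}^p\rangle>K$. At the fixed point, by contrast, $y_{N+1}^p=1/(1+s_{N+1})<1$.

We set $n_0=N+2$ and leave any further pairs unconnected, with $s_j=\alpha_j=1$. None of the added pairs affects $M$.

Appendix D shows that Eq. (15) yields, for all small $\varepsilon>0$, a periodic orbit whose nontrivial Floquet multipliers lie inside the unit circle. As $\varepsilon\to0$, this orbit converges to $w_{A_*}$ together with the periodic response of the other pairs. We fix a small $\varepsilon$ for which $\langle y_{N+1}^p\rangle>K$ still holds, and recover $(\mathbf W,\boldsymbol\sigma)$ from Eq. (4).

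The vector field is smooth near the orbit. The orbit and the strict inequality therefore persist under small changes of the parameters, including changes that make every $W_{ij}$ positive. ∎

## 6 Discussion

**Summary:** With identity recurrence, ORGaNICs have bounded responses for every exponent. They converge to DN unconditionally exactly when $p\le1$. For the standard model, $p=2$, some circuits can sustain an oscillation under a constant input. Consequently, no extension of the energy in [4] can be a strict global Lyapunov function for all parameters.

**Detecting the second attractor:** For $p=2$, the Jacobian at the fixed point is stable for all parameters [4]. Checking its eigenvalues therefore cannot reveal the failure. The cycle also persists for recurrent matrices close to the identity. It occurs in the rectified model of [4] as well, since that model agrees with Eq. (1) for positive inputs and states.

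**Limitations:** Theorem 5.1 is an existence result. We have not estimated $n_0$ or the size of the basin of the cycle, and the construction uses strongly directed weights of very different magnitudes. We make no claim about how often such cycles occur in trained or biological circuits.

**Future work:** For $p=2$, it remains open whether symmetry of $\mathbf W$ guarantees global stability. The smallest circuit with a second attractor is also unknown; Theorem 4.1(c) rules out $n=1$.

## Appendix A: Bounded and complete solutions

*Proof of Lemma 4.2.* We work in the units of Eq. (1) and put $v_i=\lfloor a_i\rfloor^{1/p}|y_i|$. The vector field is continuous, and the proof does not use uniqueness of solutions.

**Boundedness.** Almost everywhere,

$$
\tau_{y,i}\frac{d|y_i|}{dt}\le|\zeta_i|-v_i.\tag{16}
$$

Thus $\mathbf y$ is bounded on finite intervals. The equation for $\mathbf a$ then has linear growth, so solutions exist for all $t\ge0$.

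Since $\tau_{a,i}\dot a_i\ge-a_i+\beta_i$, we have $a_i\ge\beta_i/2$ after some time $t_0$. Eq. (16) now shows that $\mathbf y$ is bounded. Integrating it shows that $\int_t^{t+1}v_j$ is bounded uniformly in $t$.

Let $B(t)=\max_i\max_{[t_0,t]}a_i$. For $p\le1$, we have $v_j^p\le1+v_j$, and variation of constants gives $B(t)\le C$. For $p>1$, we have $v_j^p\le Cv_jB(t)^{1-1/p}$ on $[t_0,t]$, and variation of constants gives

$$
B(t)\le C+CB(t)^{1-1/p}.
$$

In both cases $B$ is bounded.

**Complete solutions.** Variation of constants from $-\infty$ gives $a_i\ge\beta_i$ and

$$
y_i(t)=\frac{\zeta_i}{\tau_{y,i}}\int_{-\infty}^t\exp\Big(-\frac1{\tau_{y,i}}\int_r^ta_i^{1/p}\Big)\,dr .
$$

The stated bounds follow.

**Global stability.** Suppose that the fixed point is the only complete solution. By the Arzelà–Ascoli theorem, every limit point of a forward solution lies on a complete solution. Hence every solution converges.

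If the fixed point were unstable, solutions starting arbitrarily close to it would reach some fixed distance from it. Shift the first such time to $0$ and pass to a limit. The limit is a nonconstant bounded solution that is either defined on $(-\infty,0]$ or starts at the fixed point at a finite time. In the second case, extend it backward by a constant. Continuing it forward gives a nonconstant complete solution, a contradiction. ∎

## Appendix B: Shape of the pulse

In Appendices B and C, $|t|$ denotes the distance from $t$ to $\mathbb Z$. Note that $|t|/2\le q(t)\le|t|$.

*Proof of Lemma 5.2.* The function $\ell=\log A-\psi$ increases from $0$ on $[0,T/2]$. Conservation of energy gives

$$
\tfrac12(\ell')^2=A(1-e^{-\ell})-\ell .
$$

Let $A\ge4$. For $0\le\ell\le A/4$, concavity gives $\ell\le\frac A2(1-e^{-\ell})$, so that

$$
A(1-e^{-\ell})\le(\ell')^2\le2A .
$$

Since $\ell'(T/2)=0$, the function $\ell$ reaches $A/4$ before time $T/2$. Therefore $T\ge\sqrt{A/8}$, and $\kappa\to\infty$.

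Until $\ell$ reaches $A/4$, we also have

$$
\sqrt A\,t\le\int_0^\ell\frac{dr}{\sqrt{1-e^{-r}}}\le\ell+\log4 .
$$

It follows that

$$
e^{\psi(t)}\le4Ae^{-\sqrt A\,t}+Ae^{-A/4}\qquad(0\le t\le T/2).
$$

Because $\int_0^{T/2}e^\psi=T/2$, this gives $T\le16\sqrt A$ for large $A$. Using the bound once more,

$$
\kappa\,\langle|t|\,w\rangle=2\int_0^{T/2}t\,e^{\psi(t)}\,dt\le9 .
$$

On the circle, $q''=2\delta_0-2$. By Eq. (7), $\log w+\frac\kappa2\,q*w$ is therefore constant. Since $q$ is 1-Lipschitz, $\|q*w-q\|_\infty\le9/\kappa$. Thus $w$ agrees with a constant multiple of $e^{-\kappa q/2}$ up to a bounded factor. The condition $\langle w\rangle=1$ shows that this multiple is of order $\kappa$. ∎

## Appendix C: Pulse reshaping theorem

*Proof of Theorem 5.3.* Put $X=\kappa/4$. The constants $c,C>0$ depend only on $p$, and $o(1)$ refers to $A\to\infty$. We write $\|f\|_1=\langle|f|\rangle$ and $\operatorname{osc}f=\max f-\min f$.

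**Step 1: size of the perturbation.** We have $\bar m=U_0(1+f)$, where

$$
r(t)=\frac{\eta\,w(t)}{w(t-\frac14)},\qquad f=(1+r^p)^{1/p}-1,\qquad 0\le f\le r .
$$

By Lemma 5.2, $c\,e^{-\kappa\Delta/2}\le r\le C\,e^{-\kappa\Delta/2}$, with

$$
\Delta(t)=\tfrac3{16}+q(t)-q(t-\tfrac14)=\begin{cases}3t/2,&0\le t\le\frac14,\\(1-t)/2,&\frac14\le t\le1.\end{cases}
$$

In particular,

$$
c\,e^{-3\kappa|t|/4}\le r(t)\le C\,e^{-\kappa|t|/4}.\tag{17}
$$

For $0\le x\le X$, let $d=(X-x)/\kappa\in[0,\frac14]$, so that $U_x(t)=w(t-d)$. The function $q(t-d)+\frac23\Delta(t)$ is concave on $[0,d]$ and on $[d,1]$. Its values at $0$, $d$ and $1$ are $q(d)$, $d$ and $q(d)$. It is therefore at least $3d/4$ everywhere. Lemma 5.2 now gives

$$
\theta(x):=\langle U_xf\rangle\le C\kappa\,e^{-3\kappa d/8}\big\langle e^{-\kappa\Delta/6}\big\rangle\le C\,e^{-3(X-x)/8}.\tag{18}
$$

**Step 2: upper bound on the distortion.** Let $D(x)=\|\widetilde U_x-U_x\|_1$. Both $U$ and $\widetilde U$ solve Eq. (10), so

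$$
\widetilde U_x=U_x(1+f)e^{g_x},\qquad g_x=-\log(1+\theta(0))+\int_0^x\mathcal S(\widetilde U_{x'}-U_{x'})\,dx' .
$$

The oscillation of a periodic function is at most half its total variation over a period. Hence Eq. (9) gives

$$
\partial_tg_x=-\int_0^x(\widetilde U_{x'}-U_{x'})\,dx',\qquad\operatorname{osc}g_x\le\frac12\int_0^xD.\tag{19}
$$

Put $\widehat U_x=U_x(1+f)/(1+\theta(x))$. Then $\|\widehat U_x-U_x\|_1\le2\theta(x)$.

The probability densities proportional to $\widehat U_xe^{bg_x}$, $0\le b\le1$, form a path from $\widehat U_x$ to $\widetilde U_x$. The $L^1$ speed of this path is the mean absolute deviation of $g_x$ under the current density, which is at most $\frac12\operatorname{osc}g_x$. Thus

$$
\|\widetilde U_x-\widehat U_x\|_1\le\frac14\int_0^xD,\qquad D(x)\le2\theta(x)+\frac14\int_0^xD.\tag{20}
$$

Since $\frac14<\frac38$, Grönwall's inequality and Eq. (18) give

$$
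D(x)\le C\,e^{-3(X-x)/8}\qquad(0\le x\le X).\tag{21}
$$

Let $\rho_x=\widetilde U_x/U_x$. By Eqs. (17), (19) and (21), $\operatorname{osc}\log\rho_x\le C$. Moreover, $\rho_x$ takes the value 1, because $U_x$ and $\widetilde U_x$ have equal means. Therefore

$$
c\le\rho_x\le C\qquad(0\le x\le X).\tag{22}
$$

**Step 3: the pulse changes shape.** By Eq. (17), there are constants $c_1,C_1>0$ such that $f\ge c_1$ on $[0,1/\kappa]$ and $f\le c_1/2$ on $[C_1/\kappa,(C_1+1)/\kappa]$. By Lemma 5.2, the integral of $U_X=w$ over each of these intervals is at least $c$. Hence

$$
\|\widehat U_X-U_X\|_1=\frac{\langle w\,|f-\theta(X)|\rangle}{1+\theta(X)}\ge c .
$$

Let $x_*$ maximize $D$ on $[0,X]$. Eqs. (20) and (21) yield

$$
c\le D(X)+\frac14\int_0^XD\le D(x_*)+C\sqrt{D(x_*)} .
$$

So $D(x_*)\ge\delta$ for some $\delta>0$ that depends only on $p$. Since $D(0)=o(1)$, we have $x_*>0$ for large $A$.

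From now on, write $U=U_{x_*}$ and $\rho=\rho_{x_*}$. Because $p>1$, on the range given by Eq. (22) we have

$$
\rho^p\ge1+p(\rho-1)+c(\rho-1)^2 .
$$

Also $\langle U\rangle=\langle U\rho\rangle=1$ and $\langle U|\rho-1|\rangle\ge\delta$. By the Cauchy–Schwarz inequality,

$$
\langle U\rho^p\rangle\ge1+c\,\delta^2.\tag{23}
$$

**Step 4: the rest of the period is almost unchanged.** Let $I$ be the arc $\{|t|\ge2\kappa^{-1/2}\}$. If $X-x\le\sqrt\kappa$, then $d\le\kappa^{-1/2}$. In that case, Lemma 5.2 and Eq. (22) give

$$
|\widetilde U_x-U_x|\le CU_x\le C\kappa\, e^{-\sqrt\kappa/4}\quad\text{on }I .
$$

For the remaining values of $x$, we use Eq. (21). By Eq. (19), the total variation of $g_{x_*}$ on $I$ is then at most

$$
C\kappa^{3/2}e^{-\sqrt\kappa/4}+Ce^{-3\sqrt\kappa/8}=o(1).
$$

Also $f=o(1)$ uniformly on $I$, by Eq. (17). Hence the oscillation of $\log\rho$ on $I$ is $o(1)$.

The conservation law of Eq. (10), applied to both solutions, gives

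$$
\langle\log\rho\rangle=\langle\log\rho_0\rangle=\langle\log(1+f)\rangle-\log(1+\theta(0))=o(1).
$$

The complement of $I$ has length $o(1)$, and $\log\rho$ is bounded there by Eq. (22). It follows that $\log\rho=o(1)$ uniformly on $I$, and that $\langle\rho^p\rangle=1+o(1)$. Subtracting this from Eq. (23), we obtain

$$
\langle(U-1)\rho^p\rangle\ge c\,\delta^2-o(1)>0 .\qquad∎
$$

## Appendix D: Existence and stability of the limit cycle

Here we deduce from Eq. (15) the periodic orbit used in Section 5.3. All parameters of the construction except $\varepsilon$ are fixed. Let $\mathbf Y$ and $\mathbf a$ collect the variables $y_j$ and $a_j$ with $j\ge1$.

**Reduction to a slow manifold.** We use Fenichel's theorem [11] in the following form. Consider a smooth system

$$
\dot\xi=\mathbf f(\xi,\mathbf a,\varepsilon),\qquad\varepsilon\dot{\mathbf a}=\mathbf g(\xi,\mathbf a,\varepsilon).
$$

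Suppose that, near a compact set of $\xi$, the function $\mathbf g(\cdot,\cdot,0)$ vanishes on a smooth graph $\mathbf a=\mathbf a^0(\xi)$, and that all eigenvalues of $\partial_{\mathbf a}\mathbf g$ have negative real part there. Then, for small $\varepsilon$, there is a locally invariant graph $\mathbf a=\mathbf a^0(\xi)+O(\varepsilon)$ over that set. It can be taken $C^3$ jointly in $(\xi,\varepsilon)$, and it is normally hyperbolic and attracting. In particular, a hyperbolic attracting cycle of the flow on this graph is a hyperbolic attracting cycle of the full system.

We apply this with $\xi=(\phi,\nu,\mathbf Y)$, near the orbit $A_*$ and its periodic response. Each pair $j\ge1$ receives input only from pairs of smaller index. Therefore $\partial_{\mathbf a}\mathbf g$ is triangular, with diagonal entries $-\tau_{a,0}/\tau_{a,j}$, and the theorem applies. At $\varepsilon=0$, the reduced flow is the Toda oscillator driving Eq. (12) and the added pairs.

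**Return map.** On the section $\nu=0$, $\phi>0$, we use the coordinates $(A,\mathbf Y)$, where $A=e^\phi$. On this section $E=h(A)$. By Eq. (14), the return map of the reduced flow has the form

$$
\mathcal P_\varepsilon(A,\mathbf Y)=\big(A+\varepsilon F(A,\mathbf Y,\varepsilon),\ \Pi(A,\mathbf Y,\varepsilon)\big),
$$

with $F$ and $\Pi$ of class $C^1$.

At $\varepsilon=0$, the periodic response gives a fixed point $\mathbf Y(A)$ of $\Pi(A,\cdot,0)$. The matrix $\mathbf J=\partial_{\mathbf Y}\Pi$ at this point is triangular. Its diagonal entries are $\exp(-\alpha_j\oint m_j\,dt)\in(0,1)$.

By Eq. (14), $F_0(A)=F(A,\mathbf Y(A),0)$ equals $M(A)$ multiplied by the period and divided by $h'(A)>0$. Since $\mathbf Y'(A)=(\mathbf I-\mathbf J)^{-1}\partial_A\Pi$, Eq. (15) gives

$$
F_0(A_*)=0,\qquad F_0'(A_*)=\partial_AF+\partial_{\mathbf Y}F\,(\mathbf I-\mathbf J)^{-1}\partial_A\Pi<0 .
$$

By the Schur complement formula, the Jacobian of $(F,\mathbf Y-\Pi)$ with respect to $(A,\mathbf Y)$ has determinant $F_0'(A_*)\det(\mathbf I-\mathbf J)\ne0$. The implicit function theorem therefore gives, for small $\varepsilon$, a fixed point of $\mathcal P_\varepsilon$ that tends to $(A_*,\mathbf Y(A_*))$.

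**Floquet multipliers.** At $\varepsilon=0$, the eigenvalues of $D\mathcal P_\varepsilon$ are those of $\mathbf J$ and a simple eigenvalue 1. For small $\varepsilon$, the former stay inside the unit circle and the latter stays real. A second application of the Schur complement formula gives

$$
\det(\mathbf I-D\mathcal P_\varepsilon)=-\varepsilon\,F_0'(A_*)\det(\mathbf I-\mathbf J)+o(\varepsilon).
$$

The remaining eigenvalue is thus $1+\varepsilon F_0'(A_*)+o(\varepsilon)$, which lies in $(0,1)$ for small $\varepsilon>0$. The periodic orbit is hyperbolic and attracting. ∎
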